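\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pa}{\mathrm{pa}}

\title{Complete Identifiability and Transportability in\\ Dynamic Causal Networks from Studies of Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which causal effects in a Dynamic Causal Network can be computed from finitely many passive or experimental studies of finite length, when mechanisms are shared across time and across domains. An effect is identifiable exactly when each of its C-components has a time shift, governed by the same mechanisms, that lies in some study without a hedge. This gives a sound and complete algorithm with no restriction on the dynamic time span, the times of intervention or the horizon. When the algorithm fails, the effect is undetermined at almost every positive model, for any fixed alphabets of the observed variables. The hedge criterion, on which earlier complete algorithms rest, is neither necessary nor sufficient in this setting. We also obtain a sharp bound on the length of passive observation needed when all time spans are finite, and complete criteria for transportability, for whole trajectories and for steady states.
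\end{abstract}

\section{Introduction}

A Dynamic Causal Network (DCN) describes finitely many variables that evolve in discrete time, possibly under unobserved confounding. Both its graph and its mechanisms repeat from one time slice to the next. The repetition of mechanisms is what allows data gathered over a few days to say something about an intervention months later.

Blondel, Arias and Gavald\`a \cite{BAG} introduced DCNs. Their main result is a sound and complete identification algorithm for passive data and an intervention within one slice. It assumes that the observed process is a Markov chain with a known transition matrix, and that the intervention has finite \emph{dynamic time span}: chains of confounders that start at the intervened variables reach only finitely far. Its completeness is inherited from the hedge criterion for static graphs \cite{SP,HV}. They also give a transport algorithm for static confounders, without a completeness proof, and raise the question of steady states.

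Jahn, Karnik and Schulman \cite{JKS} removed the restrictions on the span and on the times of intervention. For $k$ variables per slice and lags at most $L$, they show that a hedge, if one exists, is found by looking back $L2^{Lk}(Lk+1)^{2Lk+2}$ slices. They also decide whether a hedge exists at some horizon. In their model the mechanisms may change arbitrarily with time, and the whole observational distribution is given. Their criterion therefore makes no use of repeated mechanisms and does not address prediction beyond the data.

For static graphs, complete algorithms are known for arbitrary collections of experiments and domains \cite{LCB19,LCB20}. Kivva et al.\ \cite{K22,K23} noted that the original counterexamples violate positivity, and gave new completeness proofs for identification from experiments. In these results a variable shares its mechanism only with the same variable in another domain. Sharing between different variables is treated by Rabel and Runge \cite{RR}, whose work is the closest to ours. They extract confounded blocks from data and reuse them through symmetries such as time shifts. Their method is sound, and they leave its completeness beyond the i.i.d.\ case open. Ejaz and Bareinboim \cite{EB} give separate sufficient and necessary conditions for relational models. Work on long-term effects from short experiments, such as \cite{IKMW,VMG}, treats particular structures and also uses long-term observational data.

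As a running example, let a toll $x_t$ affect the travel delay $y_t$, which in turn affects $y_{t+1}$. Unobserved causes link $x_t$ with $y_t$ and with $x_{t+1}$, so the span is infinite. A one-day trial of the toll nevertheless determines the effect of fixing it for any number of days. If a further unobserved cause links $y_t$ with $y_{t+1}$, then no trial of finite length determines the effect at all horizons. Proving the second statement requires two models that agree on the trial and disagree later, although each uses the same mechanisms every day. This is the main difficulty: a change made to a mechanism acts at all times, and its overlapping occurrences interact.

We contribute the following.
\begin{itemize}
\item A sound and complete algorithm for identification from any finite collection of studies in any number of domains (Theorem~\ref{thm:main}). Soundness follows the idea of reusing factors found in \cite{BAG,RR}. The new result is completeness, which holds for fixed observed alphabets, including binary ones, and at almost every positive model.
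\item An exact criterion for passive data on the graphs of \cite{JKS} when mechanisms are time-invariant (Theorem~\ref{thm:clean}). Given the whole observational distribution, it identifies strictly more effects than the hedge criterion.
\item A proof of the criterion of \cite{BAG} for time-invariant mechanisms, and the sharp bound $(k-1)L+1$ on the length of observation needed when all spans are finite (Theorem~\ref{thm:finite}).
\item Complete criteria for transportability with dynamic confounders, for all horizons at once, and for the steady state under a permanent intervention (Section~\ref{sec:transport}).
\end{itemize}

\section{Previous Definitions and Results}

This section collects the known facts that we use. Our own definitions begin in Section~\ref{sec:defs}.

\subsection{Periodic Causal Graphs}

Let $V$ be a set of $k$ metavariables, each with a fixed finite alphabet of at least two values, and let $L\ge1$. A \emph{periodic graph} $\hat G$ is an acyclic graph on the vertices $v_t$ ($v\in V$, $t\in\mathbb Z$) that is invariant under time shifts. Each directed edge goes forward by between $0$ and $L$ slices. There are also parentless unobserved \emph{confounders}, finitely many up to shift. Any two children of a confounder are at most $L$ slices apart, and we join them by a bidirected edge.

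We write $A+\tau$ for the shift of a set $A$ by $\tau$ slices. For a vertex $v$, let $\pa(v)$ be its observed parents and $n_v$ the size of its alphabet. A set is \emph{connected} if it is connected by bidirected edges within the set. The maximal connected subsets of $A$ are its \emph{C-components}. A finite set \emph{occupies} all slices from its first to its last.

\subsection{C-factors}

In a causal model the confounders are independent, and each vertex $v$ has a kernel $p_v$: its distribution given its observed parents and its confounders. For a finite set $A$ let
\[
Q[A]=\mathbb E\prod_{v\in A}p_v ,
\]
where the expectation is over the confounders. This is a function of the values of $A$ and its parents. It is the distribution of $A$ when all other vertices are set by intervention. For positive kernels we have the following facts \cite{Tian,HV}.
\begin{enumerate}
\item[(Q1)] If $v\in A$ has no child in $A$, then $Q[A\setminus\{v\}]=\sum_vQ[A]$.
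\item[(Q2)] $Q[A]$ is the product of $Q[S]$ over the C-components $S$ of $A$. If $A_i$ consists of the first $i$ vertices of $A$ in a topological order, then $Q[S]$ is the product of $Q[A_i]/Q[A_{i-1}]$ over those $i$ for which the $i$-th vertex is in $S$.
\end{enumerate}
Let $X,Y$ be disjoint finite sets in a graph where each vertex has finitely many ancestors. Throughout, $D$ denotes the set of ancestors of $Y$, including $Y$, after $X$ is deleted. Then
\begin{equation}\label{eq:effect}
P(Y\mid do(X))=\sum_{D\setminus Y}Q[D]=\sum_{D\setminus Y}\ \prod_{S\text{ a C-component of }D}Q[S].
\end{equation}

\subsection{Hedges and the ID Algorithm}

A \emph{hedge} for a connected set $S$ is a finite connected set $F\supsetneq S$ such that every vertex of $F\setminus S$ has a child in $F$. In this language the \emph{hedge criterion} of \cite{SP,HV} says that no C-component of $D$ has a hedge. A hedge for $S$ consists of ancestors of $S$. A hedge for a C-component of $D$ must meet $X$, since otherwise it would lie in $D$. The core of the ID algorithm is the following procedure.

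\begin{lemma}[Pruning \cite{Tian,HV}]\label{lem:prune}
Let $S\subseteq A$, with $S$ connected and $A$ finite. As long as this changes $A$, replace $A$ by its C-component containing $S$, or delete a vertex of $A\setminus S$ with no child in $A$. If $A$ contains a hedge for $S$, the procedure ends at a hedge. Otherwise it ends at $S$ and expresses $Q[S]$ in terms of $Q[A]$.
\end{lemma}
\begin{proof}
The final set is $S$ or a hedge, by definition. Neither step removes a vertex of a hedge contained in the current set. The expression comes from (Q1) and (Q2).
\end{proof}

\section{Dynamic Causal Networks and the Shift Rule}\label{sec:defs}

As in \cite{BAG}, the process has an initial distribution and need not be stationary.

\begin{definition}[Graph of a DCN]
The graph $G$ is the restriction of $\hat G$ to the slices $t\ge1-L$. Vertices with $t\le0$ are \emph{initial} and the others are \emph{regular}. A set is regular if all its vertices are. We may add directed edges and finitely many confounders among the initial vertices, provided $G$ stays acyclic. The start is \emph{clean} if nothing is added. It is \emph{confounded} if an added confounder is a parent of all initial vertices.
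\end{definition}

The clean start gives the graphs of \cite{JKS}. The confounded start represents a process with an unrecorded earlier history. We write $V_{\le m}$ for the vertices of $G$ up to slice $m$.

There are finitely many \emph{domains} $d$, all with graph $G$. Domain $0$ is the target, and we omit its index. Labels record which mechanisms are known to be equal.

\begin{definition}[Labels and models]
In domain $d$ each vertex $v$ has a label $\lambda_d(v)$. Two different vertices can have the same label only if they are regular vertices of one metavariable. A \emph{model} consists of a causal model on $G$ for each domain, such that vertices with equal labels have the same kernel up to shift, and their corresponding confounders have the same laws. Each confounder has a finite alphabet of any size, common to its shifts and to all domains. The kernels of a model are bounded below by a positive constant.

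The DCN is \emph{time-invariant} if, within each domain, all regular vertices of a metavariable have the same label.
\end{definition}

Other labelings describe separate weekday and weekend mechanisms, changes of regime, or the freely varying mechanisms of \cite{JKS}.

\begin{definition}[Studies and identification]
A \emph{study} is a triple $(d,m,Z)$ with length $m\ge1$ and $Z\subseteq V_{\le m}$. Its \emph{data} are the distributions of $V_{\le m}\setminus Z$ in domain $d$ under all interventions on $Z$, that is, the function $Q^d[V_{\le m}\setminus Z]$. The study is \emph{passive} if $d=0$ and $Z=\emptyset$. A quantity is \emph{identifiable} from a collection of studies if it is equal in any two models with the same data. For $P(Y\mid do(X))$ we require this for all values of $X$.
\end{definition}

For $L=1$, an initial distribution together with the transition matrix from slice $0$ to slice $1$ is the passive study of length $1$.

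\begin{definition}[Copy]
The pair $(d',A+\tau)$ is a \emph{copy} of $(d,A)$ if $A+\tau$ lies in $G$ and $\lambda_{d'}(v+\tau)=\lambda_d(v)$ for all $v\in A$.
\end{definition}

If $A$ contains an initial vertex, its copies all have $\tau=0$. In every case the shift preserves the edges within $A$.

\begin{lemma}[Shift rule]\label{lem:shift}
If $(d',A+\tau)$ is a copy of $(d,A)$, then $Q^{d'}[A+\tau]$ equals $Q^d[A]$ with its arguments shifted by $\tau$.
\end{lemma}
\begin{proof}
The shift matches the kernels in the two products. It also maps the confounders of $A$ bijectively to those of $A+\tau$ and preserves their laws.
\end{proof}

\section{Identifiability from Studies of Finite Length}

Fix a nonempty finite collection of studies. Our algorithm looks for each factor of \eqref{eq:effect} at every time and in every domain where the mechanisms of that factor are in force.

\begin{definition}[Covered set]
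A finite connected set $S$ is \emph{covered} if there are a study $(d,m,Z)$ and a copy $(d,S+\tau)$ of $(0,S)$ such that $V_{\le m}\setminus Z$ contains $S+\tau$ but no hedge for $S+\tau$.
\end{definition}

\begin{figure}[ht]
\hrule\medskip
Function \textbf{Shift-ID}

\smallskip
INPUT: the graph $G$, the labels, the studies, and disjoint finite sets $X,Y$

OUTPUT: an expression for $P(Y\mid do(X))$ in terms of the data, or FAIL
\begin{enumerate}
\item compute $D$ and its C-components;
\item for each C-component $S$:
\begin{enumerate}
\item for each study $(d,m,Z)$ and each copy $(d,S+\tau)$ of $(0,S)$ in $V_{\le m}\setminus Z$, prune $V_{\le m}\setminus Z$ towards $S+\tau$ as in Lemma~\ref{lem:prune};
\item if some run ends at $S+\tau$, shift its expression by $-\tau$ to obtain $Q[S]$; otherwise return FAIL;
\end{enumerate}
\item return $\sum_{D\setminus Y}\prod_SQ[S]$.
\end{enumerate}
\hrule
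\caption{The Shift-ID algorithm.}\label{fig:alg}
\end{figure}

\begin{theorem}[Soundness]\label{thm:sound}
The algorithm in Figure~\ref{fig:alg} returns an expression exactly when every C-component of $D$ is covered. That expression equals $P(Y\mid do(X))$ in every model.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:prune}, Lemma~\ref{lem:shift} and \eqref{eq:effect}.
\end{proof}

The expression is returned as a sequence of sums, products and quotients. Building it takes time polynomial in the number of studies and in the size of $G$ up to the last slice used by the query or by a study.

\section{Complete Identifiability}

We now show that an uncovered C-component $S$ makes the effect unidentifiable. We perturb $Q[S]$, and with it all its copies, in such a way that an intact hedge cancels the perturbation exactly. Passing random bits along a spanning tree of confounders goes back to the parity counterexamples of \cite{SP}. Small perturbations with zero marginal sums were used by Evans \cite{Evans} to study margins of Bayesian networks. Here the cancellation must also survive arbitrary overlaps between shifted hedges, with no additional observed values.

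\subsection{A Perturbation Hidden by Hedges}

Fix a finite connected set $S$ and a finite list $(d_j,\tau_j,F_j)$, $1\le j\le r$, where $(d_j,S+\tau_j)$ is a copy of $(0,S)$ and $F_j$ is a hedge for $S+\tau_j$. The list may be empty. Put $(d_0,\tau_0,F_0)=(0,0,S)$. For $0\le j\le r$ define
\[
H_j=F_j-\tau_j\subseteq V\times\mathbb Z,\qquad \ell_j(z)=\lambda_{d_j}(z+\tau_j)\quad(z\in H_j).
\]
Thus $H_0=S$ and every $H_j$ contains $S$.

\begin{definition}[Exposed shift]
The set $H_j$ \emph{fits} $(d,A)$ at $\tau$ if $H_j+\tau\subseteq A$ and $\lambda_d(z+\tau)=\ell_j(z)$ for all $z\in H_j$. The shift $\tau$ is \emph{exposed} in $(d,A)$ if $H_0$ fits at $\tau$ and none of $H_1,\dots,H_r$ does.
\end{definition}

If $H_j$ fits at $\tau$, then $(d,H_j+\tau)$ is a copy of $(d_j,F_j)$, so $H_j+\tau$ is connected.

On the alphabet of each metavariable fix two functions with sum zero. The function $\psi$ takes the values $1$ and $-1$ once each and is $0$ elsewhere. The function $\chi$ is any function with sum zero that never vanishes. Write $\psi_v,\chi_v$ for these functions applied to the value of the vertex $v$, and put
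\[
g_v=\psi_v\prod_{z\in\pa(v)}(1+\psi_z).
\]

\begin{lemma}[Perturbation]\label{lem:perturb}
For every model $M$ and all sufficiently small $\varepsilon\ge0$ there is a model $M_\varepsilon$ such that, for every domain $d$ and finite set $A$,
\begin{equation}\label{eq:perturb}
Q^d_\varepsilon[A]=\sum_I\varepsilon^{|I|}\,Q^d[A\setminus S_I]\prod_{v\in S_I}g_v,
\qquad S_I=\bigcup_{\tau\in I}(S+\tau).
\end{equation}
The sum is over all sets $I$ of shifts exposed in $(d,A)$ for which the sets $S+\tau$, $\tau\in I$, are pairwise disjoint. It includes $I=\emptyset$.
\end{lemma}

\begin{proof}
\emph{Step 1: tokens.} Fix $s\in S$. For each $j$ choose a spanning tree $T_j$ of bidirected edges of $F_j$, and for each edge $e$ of $T_j$ a confounder $u_{j,e}$ of its two ends. We regard $T_j$ as a tree on $H_j$. For $z\in H_j\setminus S$ choose $c_j(z)\in H_j$ such that $c_j(z)+\tau_j$ is a child of $z+\tau_j$.

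A \emph{token} is a triple $a=(j,B,\tau)$ with $0\le j\le r$, $B\subseteq H_j\setminus S$ and $\tau\in\mathbb Z$. Its \emph{support} is $H_j+\tau$, its \emph{leader} is $s+\tau$, and it \emph{flags} the vertices of $B+\tau$. It is a \emph{core} token if $j=0$. In domain $d$ it is \emph{available} at $v$ if $v-\tau\in H_j$ and $\lambda_d(v)=\ell_j(v-\tau)$. In that case the parents and confounders of $v$ are those of the corresponding vertex of $F_j$, shifted by $\tau-\tau_j$. The number of tokens available at a vertex is uniformly bounded.

\emph{Step 2: signs.} For each triple $(j,B,e)$ append an independent uniform sign to the confounder $u_{j,e}$ and to each of its shifts, in every domain. (An added initial confounder has no other shifts.) For $a=(j,B,\tau)$, let $\sigma_{a,e}$ be this sign in the shift of $u_{j,e}$ by $\tau-\tau_j$, when that confounder exists. Different pairs $(a,e)$ give independent signs.

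Let $0<\eta\le1$. For $a=(j,B,\tau)$ available at $v$ put
\[
\theta_{a,v}=\alpha_{a,v}\prod_{\substack{e\in T_j\\ v-\tau\in e}}\sigma_{a,e}
\prod_{\substack{z\in B\\ c_j(z)=v-\tau}}\frac1{\chi_{z+\tau}},
\qquad
\alpha_{a,v}=\begin{cases}
\eta&v\ne s+\tau,\\
\varepsilon\,\eta^{1-|S|}&v=s+\tau,\ j=0,\\
-\eta^{1-|H_j|}&v=s+\tau,\ j\ge1.
\end{cases}
\]
By Step 1, $\theta_{a,v}$ depends only on the parents and confounders of $v$. The product of the $\alpha_{a,v}$ over a whole support is $\varepsilon$ for a core token and $-1$ for any other token.

\emph{Step 3: kernels.} A nonempty set $\rho$ of tokens available at $v$ is \emph{legal} if the tokens of $\rho$ led by $v$ have distinct indices $j$ and, if there are any such tokens, include a core token. Let $\kappa$ be the number of core tokens in $\rho$, and $\varphi$ the number of tokens in $\rho$ that flag $v$. Suppressing the domain, define
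\[
b_{v,\rho}=\begin{cases}
g_v&(\kappa,\varphi)=(1,0),\\
p_v-1/n_v&(\kappa,\varphi)=(0,0),\\
\chi_v/(|\rho|\,n_v)&(\kappa,\varphi)=(0,1),\\
0&\text{otherwise,}
\end{cases}
\qquad
\tilde p_v=p_v+\sum_{\rho\text{ legal}}b_{v,\rho}\prod_{a\in\rho}\theta_{a,v}.
\]
Each $b_{v,\rho}$ sums to zero over the values of $v$, so $\tilde p_v$ sums to one. A term in which $v$ leads no token is $O(\eta)$. Every other term contains the factor $\varepsilon$. Choosing first $\eta$ and then $\varepsilon$ small therefore keeps all $\tilde p_v$ above a positive constant.

If $\lambda_d(v)=\lambda_{d'}(v+\tau')$, then $(j,B,\tau)\mapsto(j,B,\tau+\tau')$ is a bijection between the tokens available at the two vertices, and it shifts each term of the kernel. So equal labels still have equal kernels and equal confounder laws. This defines the model $M_\varepsilon$.

\emph{Step 4: averaging the signs.} Expand $\prod_{v\in A}\tilde p_v$. A term is a choice of a set $\rho_v$ for each $v\in A$, where $\rho_v=\emptyset$ stands for $p_v$. Hold the original confounders fixed and average over the signs. Suppose a token $a$ is chosen by some but not all vertices of its support. Then some tree edge $e$ has exactly one end that chooses $a$. The sign $\sigma_{a,e}$ occurs once, and the term averages to zero. In every other term each sign that occurs is squared.

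By legality, the remaining terms are indexed by the following choices:
\begin{itemize}
\item a set $I$ of shifts at which $H_0$ fits $(d,A)$, giving the core tokens;
\item for each $\tau\in I$, a set $J_\tau$ of indices $j\ge1$ such that $H_j$ fits at $\tau$;
\item for each $\tau\in I$ and $j\in J_\tau$, one set $B_{j,\tau}\subseteq H_j\setminus S$.
\end{itemize}
Here $\rho_v$ consists of all chosen tokens whose support contains $v$. The term is zero unless the sets $S+\tau$, $\tau\in I$, are disjoint, because $b_{v,\rho}=0$ when $\kappa\ge2$.

\emph{Step 5: summing the flags.} Fix such an $I$ and the sets $J_\tau$. This fixes each $|\rho_v|$. Summing over the $B_{j,\tau}$ means deciding independently, for each vertex $v$ and each chosen pair $(j,\tau)$ with $v\in(H_j\setminus S)+\tau$, whether that token flags $v$. Each flag on $v$ contributes exactly one factor $1/\chi_v$, through a child of $v$. Group that factor with $b_{v,\rho_v}$. Apart from the constants $\alpha_{a,v}$, the sum then factors over the vertices, with three cases.
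\begin{itemize}
\item A vertex in no chosen support contributes $p_v$.
\item A vertex of $S_I$ contributes $g_v$, since any flag on it gives zero.
\item Any other vertex has $\kappa=0$ and can be flagged by each of its $|\rho_v|$ tokens. It contributes
\[
\Bigl(p_v-\frac1{n_v}\Bigr)+|\rho_v|\cdot\frac{\chi_v}{|\rho_v|\,n_v}\cdot\frac1{\chi_v}=p_v .
\]
\end{itemize}
The total is
\[
\varepsilon^{|I|}\prod_{\tau\in I}(-1)^{|J_\tau|}\prod_{v\in S_I}g_v\prod_{v\in A\setminus S_I}p_v .
\]
The sum of $(-1)^{|J_\tau|}$ over $J_\tau$ is $1$ if $\tau$ is exposed and $0$ otherwise. Averaging over the original confounders gives \eqref{eq:perturb}.
\end{proof}

\subsection{Completeness of the Algorithm}

It remains to show that the perturbation reaches $Y$, and that the contributions of different shifts do not cancel there. We use a \emph{reference model} $M^*$ with uniform confounders and kernels $p_v=1/n_v+\delta g_v$ in all domains. For small $0<\delta\le1$ this is a model for every labeling.

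\begin{lemma}[Detection]\label{lem:detect}
Let $\tau$ be exposed in $(0,D)$. Let $R$ be a set with $S+\tau\subseteq R\subseteq D$ such that every vertex of $R\setminus Y$ has a child in $R$. Set each vertex of $X$ to the value where $\psi=1$, and let $f(\varepsilon)$ be the expectation of $\prod_{v\in R\cap Y}\psi_v$ in $M_\varepsilon$ under this intervention. Then $f$ is a polynomial in $\varepsilon$ and in finitely many probabilities of $M$. For $M=M^*$, its coefficients as a polynomial in $\varepsilon$ are nonnegative, and the coefficient of $\varepsilon$ is at least $\delta^{|R|}$.
\end{lemma}
\begin{proof}
By \eqref{eq:effect}, $f(\varepsilon)=\sum_DQ_\varepsilon[D]\prod_{v\in R\cap Y}\psi_v$. The first claim follows from \eqref{eq:perturb}.

For $M=M^*$ the summand is a polynomial in $\varepsilon$ and the $\psi_v$, $v\in D$, with nonnegative coefficients. Every monomial in the $\psi_v$ has a nonnegative sum over the values of $D$. It therefore suffices to find one large enough term with $I=\{\tau\}$.

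Choose a child $c(z)\in R$ of each $z\in R\setminus Y$. For $v\in R$ take the monomial $\psi_v\prod_{z:\,c(z)=v}\psi_z$ from $g_v$. For $v\in D\setminus R$ take the constant $1/n_v$. After multiplication by $\prod_{v\in R\cap Y}\psi_v$, each $\psi_v$ with $v\in R$ occurs exactly twice. The sum of this term over the values of $D$ is $\varepsilon\,2^{|R|}\delta^{|R|-|S|}\ge\varepsilon\delta^{|R|}$.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{thm:main}
For every DCN, every labeling and every finite collection of studies, $P(Y\mid do(X))$ is identifiable if and only if every C-component of $D$ is covered. Thus Shift-ID is sound and complete.

Moreover, suppose that Shift-ID fails, and fix any alphabets for the confounders. There is a nonzero polynomial $\Phi$ in finitely many probabilities of a model on these alphabets with the following property. If $\Phi(M)\ne0$, then the effect takes infinitely many values on the models, with unrestricted confounder alphabets, that have the same data as $M$. In particular, the effect is undetermined at almost every $M$.
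\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:sound}. Let $S$ be an uncovered C-component of $D$. For each study $(d,m,Z)$ and each copy $(d,S+\tau)$ of $(0,S)$ in $V_{\le m}\setminus Z$, choose a hedge for $S+\tau$ in $V_{\le m}\setminus Z$. This is a finite list, and we apply Lemma~\ref{lem:perturb} to it. By construction no shift is exposed in any study. So \eqref{eq:perturb} shows that $M_\varepsilon$ and $M$ have the same data.

The shift $0$ is exposed in $(0,D)$. Indeed, if some $H_j$ with $j\ge1$ fitted at $0$, it would be a connected subset of $D$ strictly containing the C-component $S$. Apply Lemma~\ref{lem:detect} with $R=D$, and let $\Phi$ be the coefficient of $\varepsilon$ in $f$. Then $\Phi(M^*)>0$. The probabilities occurring in $\Phi$ range over a convex set that contains those of $M^*$, so $\Phi$ vanishes only on a null subset of it. Whenever $\Phi(M)\ne0$, the polynomial $f$ is not constant in $\varepsilon$, and the models $M_\varepsilon$ give infinitely many effects.
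\end{proof}

Since \eqref{eq:effect}, (Q1) and (Q2) can be derived in the do-calculus \cite{SP,HV06}, the do-calculus together with the shift rule is complete for this problem.

\subsection{Passive Observation}

We now compare the criterion with those of \cite{BAG,JKS}. For a connected set $S$, let $S^\circ=S$ if $S$ contains an initial vertex. Otherwise let $S^\circ$ be the shift of $S$ that begins in slice $1$. By the passive study of length $\infty$ we mean the collection of all passive studies.

\begin{theorem}[Clean start]\label{thm:clean}
Consider a time-invariant DCN with a clean start, and let $1\le m\le\infty$. Then $P(Y\mid do(X))$ is identifiable from the passive study of length $m$ if and only if, for every C-component $S$ of $D$, the set $S^\circ$ lies in $V_{\le m}$ and has no hedge.
\end{theorem}
\begin{proof}
If $S$ contains an initial vertex, it is its own only copy in the target. Otherwise its copies there are the sets $S^\circ+\tau$ with $\tau\ge0$. If $S^\circ\not\subseteq V_{\le m}$, none of them lies in $V_{\le m}$. If $F$ is a hedge for $S^\circ$, then $F+\tau$ is a hedge for $S^\circ+\tau$, because the start is clean. This hedge lies in $V_{\le m}$ whenever $S^\circ+\tau$ does. For finite $m$ the claim now follows from Theorem~\ref{thm:main}, and so does sufficiency for $m=\infty$.

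For necessity with $m=\infty$, the proof of Theorem~\ref{thm:main} only needs a finite list of hedges that leaves no shift exposed in any passive study. Let $F$ be a hedge for $S^\circ$. If $S$ contains an initial vertex, take $F$ alone. Otherwise take $F,F+1,\dots,F+L$. The set $F+L$ is regular, so every later shift of $F$ is a copy of it.
\end{proof}

So, for a regular C-component $S$, only hedges that begin at most $L$ slices before $S$ are obstructions. Section~\ref{sec:examples} gives an identifiable effect that has a hedge.

A finite C-component of $\hat G$ contains at most one vertex of each metavariable, since otherwise it would equal a nonzero shift of itself. Hence it occupies at most $(k-1)L+1$ slices. Finite dynamic time span of $X$ means that the C-components of $\hat G$ meeting $X$ are finite.

\begin{theorem}[Finite spans]\label{thm:finite}
The following statements hold for time-invariant DCNs.
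\begin{enumerate}
\item Suppose that the start is confounded and the C-components of $\hat G$ meeting $X$ are finite and regular. If $Y\subseteq V_{\le m}$, then $P(Y\mid do(X))$ is identifiable from the passive study of length $m$ if and only if the hedge criterion holds.
\item If every C-component of $\hat G$ occupies at most $h$ slices, then the passive study of length $h$ determines all passive studies. In particular, length $(k-1)L+1$ suffices when all spans are finite, and length $1$ suffices when every confounder acts within one slice.
\item For all $k\ge2$ and $L\ge1$, the length $(k-1)L+1$ cannot be reduced, even for an intervention on one vertex and an outcome within one slice.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) A C-component of $D$ without a hedge is covered with $\tau=0$. Suppose that a C-component $S$ has a hedge $F$. Since $F$ meets $X$, it is regular. Let $S+\tau$ be regular, and let $F'$ be the part of $F+\tau$ in $G$. If $F'=F+\tau$, it is a hedge for $S+\tau$. Otherwise, each vertex of $F'$ has a bidirected path in $F+\tau$ that leaves $G$, and this path visits an initial vertex just before it first leaves. The initial vertices share a confounder. So $F'$ is connected and strictly contains $S+\tau$. Children are never earlier than their parents in $\hat G$, so $F'$ is again a hedge. Thus $S$ is not covered.

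(2) Let $C$ be a C-component of $G$. If $C$ contains an initial vertex, each vertex of $C$ lies in a C-component of $\hat G$ that contains an initial vertex. Then $C$ is a C-component of $V_{\le h}$. If $C$ is regular, it is a C-component of $\hat G$, and $C^\circ$ is a C-component of $V_{\le h}$. In both cases (Q2) and the shift rule give $Q[C]$. For any $m$, (Q1) then gives $Q[C\cap V_{\le m}]$, and $Q[V_{\le m}]$ is the product of these factors.

(3) Take metavariables $v^1,\dots,v^k$ with edges $v^i_t\to v^i_{t+1}$ for all $i$ and $v^i_t\leftrightarrow v^{i+1}_{t+L}$ for $i<k$. Let $h=(k-1)L+1$, let $X=\{v^1_1\}$, and let $Y$ be all of slice $h+1$. The C-component of $G$ containing $X$ has no directed edge within it, so the hedge criterion holds. The effect is identifiable from length $h+1$, and hence from length $h$ by (2). The C-component of $v^1_2$ lies in $D$ and occupies $h$ regular slices, so no shorter study covers it.
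\end{proof}

Part (1) confirms the criterion of \cite{BAG} within the class of time-invariant models, which the static counterexamples do not do. Part (3) shows that their Markov assumption is a real restriction when confounders are dynamic. Without it, the initial distribution and one transition need not determine an effect that satisfies the hedge criterion.

\section{Transportability across Domains and Horizons}\label{sec:transport}

In this section the DCN is time-invariant, and $m$ is the greatest length of a study.

\subsection{Transport between Domains}

Following \cite{PB,BAG}, let selection variables point to the set $\Delta_d\subseteq V$ of metavariables whose mechanisms in domain $d$ may differ from the target, with $\Delta_0=\emptyset$. The vertices of these metavariables receive labels used only in domain $d$. All others receive the labels of the target. Theorem~\ref{thm:main} then reads as follows.

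\begin{corollary}
The effect $P(Y\mid do(X))$ is transportable from the studies if and only if every C-component $S$ of $D$ has a study $(d,m',Z)$ with two properties. No metavariable of $S$ is in $\Delta_d$. The set $V_{\le m'}\setminus Z$ contains, without a hedge for it, either $S$ or, if $S$ is regular, some regular shift of $S$.
\end{corollary}

\subsection{Whole Trajectories}

We use a standard fact about an $N\times N$ Boolean matrix $K$ \cite{Schwarz,Kim}. Let $q$ be the least common multiple of the periods of those strong components of its digraph that contain a cycle, with $q=1$ if there are none. Then $K^{i+q}=K^i$ for all $i\ge(N-1)^2+1$.

Let $W\subseteq V$, and let $Y$ be a finite set with no vertex of a metavariable in $W$. Let $t_y$ be the first slice of $Y$. Let $E$ be the set of ancestors of $Y$ in $\hat G$ after all vertices of the metavariables in $W$ are deleted, and put $E_t=\{v\in V:v_t\in E\}$ and $N=kL$.

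\begin{lemma}\label{lem:period}
There is an integer $q\ge1$, computable from $\hat G$ and $W$, such that $E_{t-q}=E_t$ for all $t\le t_y-N^2$. If $v_t\to v_{t+1}$ is an edge for every $v\notin W$, then $q=1$.
\end{lemma}
\begin{proof}
Let $e_t\in\{0,1\}^N$ encode $(E_t,\dots,E_{t+L-1})$. For $t\le t_y$, a remaining vertex in slice $t-1$ is in $E$ exactly when it has a directed path of remaining vertices within that slice to a parent of a later vertex of $E$. So $e_{t-1}=Ke_t$ for a fixed Boolean matrix $K$, and the quoted fact applies. The matrix merely copies the coordinates outside the first slice of $e_{t-1}$. Hence every cycle of its digraph visits a first-slice coordinate of a metavariable outside $W$. Under the last hypothesis these coordinates have loops, so all periods equal $1$.
\end{proof}

\begin{theorem}[Trajectories]\label{thm:traj}
Let $X\subseteq V_{\le t_x}$ with $0\le t_x<t_y$, and take $q$ from Lemma~\ref{lem:period} with $W=\emptyset$. Then $P(Y+n\mid do(X))$ is identifiable for all $n\ge0$ if and only if it is identifiable for $0\le n<N^2+2q+m+3L$.
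\end{theorem}
\begin{proof}
Let $D_n$ be the set $D$ for the outcome $Y+n$, and put $\omega=m+3L$. Let $n\ge N^2+q+\omega$. It suffices to show that if $D_{n+q}$ has an uncovered C-component $S$, then $D_n$ has one too.

After slice $t_x$ the set $D_n$ agrees with $E+n$. Hence $D_{n+q}$ agrees with $D_n+q$ after slice $t_x+q$. Put $t^*=t_y+n-N^2$. By Lemma~\ref{lem:period}, $D_{n+q}$ agrees with $D_n$ on slices $t_x+1,\dots,t^*$. They also agree on all earlier slices, since a directed path from there to the outcome must visit one of the slices $t_x+1,\dots,t_x+L$. As $t^*>t_x+q+\omega$, any $\omega$ consecutive slices either end by $t^*$ or begin after $t_x+q$.

If $S$ occupies at most $m+L$ slices, add $L$ slices on each side. This window has at most $\omega$ slices and contains all bidirected neighbors of $S$. So $S$ or $S-q$ is an uncovered C-component of $D_n$. Otherwise $S$ has a connected subset occupying more than $m+L$ and at most $m+2L$ slices. This subset or its shift by $-q$ lies in $D_n$. The C-component containing it is too long for any study.
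\end{proof}

When every variable depends on its own previous value, the whole trajectory is thus decided by $k^2L^2+m+3L+2$ calls to Shift-ID, whatever the confounders are.

\subsection{Steady States}

Now hold the metavariables in $W$ at fixed values $w$ from slice $1$ on, and define
\[
\pi_w=\lim_{n\to\infty}P\bigl(Y+n\mid do(W_t=w\text{ for all }t\ge1)\bigr).
\]
For each $n$ only finitely many of these interventions matter. The limit exists. Indeed, the last $L$ slices, together with the confounders that have acted and will act again, form a finite time-homogeneous Markov chain from slice $L$ on. Two runs that use the same new confounders can be coupled to coincide after $L$ steps, with probability bounded below.

\begin{theorem}[Steady states]\label{thm:steady}
The distribution $\pi_w$ is identifiable if and only if every C-component of $E$ in $\hat G$ is finite and its regular shifts are covered.
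\end{theorem}
\begin{proof}
Let $D_n$ be the set $D$ for the $n$-th effect. It agrees with $E+n$ on the regular slices.

(\textbf{if}) Every C-component of $E$ occupies at most $m$ slices. So, for $t\ge m+L$, a C-component of $E+n$ that meets slice $t$ has no initial neighbor. It is therefore a covered C-component of $D_n$. Under the intervention, the law of slice $t$ of $D_n$ given the earlier slices of $D_n$ is
\[
\frac{Q[D_n\cap V_{\le t}]}{Q[D_n\cap V_{\le t-1}]}
=\prod_S\frac{Q[S\cap V_{\le t}]}{Q[S\cap V_{\le t-1}]},
\]
where $S$ ranges over these components. By (Q1) this law is determined by the data. It depends on at most $m+L$ earlier slices.

Take two models with the same data, and let $\gamma>0$ bound their kernels from below. The conditional probabilities above are at least $\gamma^k$. From slice $m+L$ on we can therefore couple the two processes on $D_n$ so that, in each block of $m+L$ slices, they agree throughout with conditional probability at least $\gamma^{k(m+L)}$, and agree from then on. The two laws of $Y+n$ differ by an amount exponentially small in $n$, so their limits are equal.

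(\textbf{only if}) Let $S$ be a finite C-component of $E$ whose regular shifts are uncovered, or else a finite connected subset of an infinite C-component that occupies more than $m+L$ slices. After shifting $Y$, we may assume that $S$ is regular. Choose the list of hedges as in Theorem~\ref{thm:main}. In the second case it is empty. Choose $\psi$ to equal $1$ at the values $w$, and fix a small $\varepsilon>0$. The models $M^*$ and $M^*_\varepsilon$ have the same data.

For $n\ge L$ the shift $n$ is exposed in $(0,D_n)$. In the first case this is because $S+n$ is a C-component of $D_n$, and in the second because the list is empty. Let $R$ be the union of one directed path in $E$ from each vertex of $S$ to $Y$. Apply Lemma~\ref{lem:detect} to $R+n$. The two models give expectations of a fixed function of $Y+n$ that differ by at least $\varepsilon\delta^{|R|}$. This bound does not depend on $n$, so the limits differ.
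\end{proof}

The condition can be decided in finite time. As in the proof of Theorem~\ref{thm:traj}, a violation is visible within $m+3L$ consecutive slices of $E$, and Lemma~\ref{lem:period} lists all such windows up to shift.

\section{Examples}\label{sec:examples}

The examples are time-invariant, have $L=1$, and use a separate confounder for each bidirected edge.

\paragraph{The toll.}
Take the network of the introduction with a clean start. For $P(y_n\mid do(x_1,\dots,x_n))$ the C-components of $D$ are $\{x_0,y_0\}$ and the singletons $\{y_t\}$, $1\le t\le n$. The trial $(0,1,\{x_1\})$ covers them all. After we add $y_t\leftrightarrow y_{t+1}$, the set $D$ is connected. Then no studies shorter than $n$ identify the effect, and no finite collection of studies identifies the steady state.

\paragraph{An identifiable effect with a hedge.}
Take a clean start and the edges
\begin{gather*}
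a_{t-1}\to x_t,\qquad b_{t-1}\to c_t,\qquad c_{t-1}\to x_t,\qquad x_t\to y_t,\\
y_t\leftrightarrow a_{t-1}\leftrightarrow b_{t-2}\leftrightarrow c_{t-1}\leftrightarrow x_t .
\end{gather*}
For $P(y_t\mid do(x_t))$ we have $D=\{y_t\}$. For $t\ge2$ the five vertices in the second line form a hedge, so the criteria of \cite{BAG,JKS} reject this effect. But $b_{-1}$ is not in $G$, so $\{y_1\}$ has no hedge. The passive study of length $1$ gives, for every $t\ge1$,
\[
P(y_t=y\mid do(x_t=x))=\sum_aP(a_0=a)\,P(y_1=y\mid x_1=x,a_0=a).
\]
With a confounded start, Theorem~\ref{thm:finite} shows that the effect is not identifiable from passive data for $t\ge3$.

\paragraph{A steady state that is identifiable although no finite horizon is.}
Take a confounded start and the edges
\[
x_t\to y_t,\qquad y_t\to y_{t+1},\qquad a_t\to y_{t+1},\qquad a_t\leftrightarrow y_{t+1},\qquad x_t\leftrightarrow x_{t+1}.
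\]
For every $n\ge1$, the set $D$ of $P(y_n\mid do(x_1,\dots,x_n))$ has the C-component $\{x_0,y_0,a_0,y_1\}$. This set cannot be shifted, and adding $x_1$ to it gives a hedge. So no passive study identifies any of these effects. For $W=\{x\}$, however, the C-components of $E$ are the pairs $\{a_{t-1},y_t\}$, which the passive study of length $2$ covers. The steady state is the stationary distribution of the transition matrix
\[
T_w(y'\mid y)=\sum_aP(a_1=a)\,P(y_2=y'\mid x_2=w,\ y_1=y,\ a_1=a).
\]

\section{Conclusions and Future Work}

Repeated mechanisms add exactly one rule to causal identification in a DCN: a C-factor may be moved to any time or domain where the same mechanisms act. With this rule, identification and transport from finitely many studies are complete for static and dynamic confounders of any span. Failure of the algorithm means that the effect is undetermined at almost every model.

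Our counterexamples keep the observed alphabets but enlarge those of the confounders. A known bound on the latter, or the assumption that the process is already stationary, is extra information that can identify more effects. We have also assumed that confounders have bounded lag and that every study records all variables. It would be of interest to extend the criterion to hidden processes with their own memory and to conditional effects.

\end{document}
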